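# EXPONENTIAL ITERATION COUNTS FOR LONG-STEP DUAL BARRIER-PROJECTION METHODS ON REGULAR POLYGONS

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual barrier-projection method with the quadratic space transformation is applied to a linear program on a regular $n$-gon, with the objective vector pointing at a vertex. Each step covers a fraction $\gamma$ of the distance to the boundary. The starting point is any fixed point of the open inscribed disc off the axis of the objective. For every fixed $\gamma\in(0,1)$ the number of iterations is shown to be exponential in $n$, although the continuous method needs only polynomial time. The growth factor per edge is $-\ln(1-\gamma)/\ln(1+\gamma)$. In the range $1/n\le\gamma\le\bar\gamma<1$ the count is polynomial if and only if $\gamma=O(n^{-1}\ln n)$. For starting points very close to an edge, the same growth factor is obtained for a whole class of transformations and for the regularized dual method.

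## 1 INTRODUCTION

Barrier-projection methods arise when the slacks of a linear program are written as functions of free variables and the gradient is projected in those variables. Evtushenko and Zhadan [7] studied the dual methods of this family. They proved local linear convergence for transformations which behave like the quadratic one near the boundary. For the quadratic transformation they also gave a non-local iteration bound, with each step covering a fraction $\gamma$ of the distance to the boundary. The bound is proportional to $1/\gamma$ and holds for $\gamma$ below an unspecified constant $\gamma(u_0)$. We ask what happens to the count above this constant. Can a longer step make the method much slower?

The continuous method is the gradient flow in the Hessian metric of the entropy. Its global convergence and rate are studied in [2] and [9]. Convergence of related discrete methods under nondegeneracy assumptions is proved in [5] and [13]. On the feasible set, the Physarum dynamics is a flow of the same type. For its Euler scheme with short steps, [11] and [3] give iteration bounds which are polynomial in the numerical parameters of the problem. The lower bound in [3] is also polynomial in these parameters, and it decreases as the step grows. Bonifaci [6] raised the possibility that Euler's scheme cannot match the efficiency of the flow. We know of no superpolynomial lower bound for these methods on linear programs with polynomially bounded parameters.

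We obtain such a bound with two variables, on a regular $n$-gon. Near a typical non-optimal vertex the two active multipliers are almost opposite. Along the flow, the product of the two small slacks is therefore almost constant. An Euler step multiplies it by about $(1-\gamma)(1+\gamma)<1$. The iterates reach each vertex closer to the boundary than at the previous one, and the times spent at successive vertices grow geometrically.

The use of a discretized circle as a test problem follows Powell [10], who showed that Karmarkar's algorithm can need about $n/20$ iterations. The closest phenomenon was found by Vanderbei [12]. On a semi-infinite problem, the affine scaling trajectories converge to the solution, while for every step size the discrete method fails from some starting points. Our results concern a different method on finite problems and determine its iteration count. The analysis of interior methods through their behavior near vertices goes back to Megiddo and Shub [8]. The exponential examples in [8] and [1] need a growing number of variables.

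Section 2 describes the methods. It also shows that on a normalized nondegenerate polytope of any dimension, long steps started close to the boundary advance only $O(\ln k)$ facets in $k$ iterations. Section 3 determines the count on the regular polygon up to a polynomial factor, for starting points very close to an edge. Section 4 treats fixed starting points for the quadratic transformation and finds the threshold for $\gamma$. Starting points on the axis of the objective, including the centre, are excluded there.

## 2 THE METHODS AND A GENERAL ESTIMATE

Consider the problem

$$\text{maximize } f(u)=b^\top u \ \text{ subject to } \ u\in U=\{u\in\mathbb R^m:\ v(u)=c-A^\top u\ge 0_n\}. \tag{2.1}$$

We assume that $b\ne0_m$, that $U$ is bounded and that $U_0=\{u: v(u)>0_n\}$ is nonempty. As in [7], components carry superscripts and iterates carry subscripts. The columns of $A$ are $a_i$, and $\beta$ is the vector of ones.

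A space transformation enters the methods through a diagonal matrix $G(v)$ with entries $\theta(v^i)$. We impose the following condition.

- $\mathbf C$. *The function $\theta$ is continuous and positive on $(0,\infty)$, and $\theta(t)=\dot\theta(0)t+O(t^2)$ as $t\to0$, where $\dot\theta(0)>0$.*

It follows from conditions $\mathbf C_1$, $\mathbf C_2$ of [7] if all components use the same twice differentiable function $\theta$. The methods are

$$u_{k+1}=u_k+\alpha_kd_k,\qquad d=H^{-1}b,\qquad H=\varepsilon I_m+AG^{-1}(v)A^\top,\qquad u_0\in U_0, \tag{2.2}$$

where $\alpha_k>0$ and $\varepsilon\in\{0,1\}$. The multiplier vector $x=G^{-1}A^\top d$ satisfies $Ax=b-\varepsilon d$. For $\varepsilon=1$ this gives $(G+A^\top A)x=A^\top b$, which is the regularized method (2.13) of [7]. The choice $\varepsilon=0$, $\theta(t)=t$ is method (3.9) of [7]. We call it the *basic method*.

One iteration gives

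$$v^i_{k+1}=v^i_k(1-s^i_k),\qquad s^i_k=\alpha_kx^i_k\frac{\theta(v^i_k)}{v^i_k},\qquad f_{k+1}-f_k=\alpha_kb^\top H_k^{-1}b>0. \tag{2.3}$$

Our main step rule is

$$\max_i s^i_k=\gamma,\qquad 0<\gamma<1. \tag{2.4}$$

For the basic method this is rule (4.11) of [7]. Some results allow any steps such that

$$\max_i s^i_k\le\bar\gamma,\qquad \|s_k\|_\infty\ge\gamma,\qquad 0<\gamma\le\bar\gamma<1. \tag{2.5}$$

In the rest of this section we consider the basic method under the normalization

$$c=\beta,\qquad A\beta=0_m. \tag{2.6}$$

Then $v^\top x=\beta^\top A^\top d=0$, and therefore $\beta^\top x=(v+A^\top u)^\top x=f(u)$. Put

$$Q(u)=-\sum_{i=1}^n\ln v^i(u),\qquad g(s)=-\ln(1-s)-s\ge0.$$

From (2.3) we obtain

$$Q(u_{k+1})-Q(u_k)=\alpha_kf_k+\sum_{i=1}^n g(s^i_k). \tag{2.7}$$

The last sum has no counterpart in the continuous method. Under (2.5) it is at least $g(-\gamma)\ge\gamma^2/4$.

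Suppose that all vertices of $U$ are nondegenerate. Call two constraints neighbors if they are active together at some point of $U$, and let $\operatorname{dist}$ be the distance in the resulting graph. By compactness there is a $\delta>0$ with the following *separation property*: for every $u\in U$ the set

$$T(u)=\{i:\ v^i(u)\le\delta\}$$

has at most $m$ elements, and any two of them are neighbors. Define the *depth* $y^i$ of a constraint and a constant $Q^\circ$ by

$$y^i(u)=\max\Big\{0,\ \ln\frac{\delta}{v^i(u)}\Big\},\qquad Q^\circ=\max_{u\in U}\Big(-\sum_{i=1}^n\ln\max\{v^i(u),\delta\}\Big).$$

Then $Q(u)\le Q^\circ+m\max_iy^i(u)$ on $U_0$.

**Theorem 1.** *Let (2.6) hold, let $\delta$ have the separation property, and let the steps of the basic method satisfy (2.5). Put $\bar L=-\ln(1-\bar\gamma)$ and $\eta=g(-\gamma)/(m\bar L)$. Assume that $f(u_0)\ge0$ and $Q(u_0)\ge Q^\circ+m\bar L$. If $i_k$ is the index of a smallest slack at $u_k$, then*

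$$y^{i_k}(u_k)\ge\bar L(1+\eta k)\quad(k\ge0),\qquad \operatorname{dist}(i_0,i_k)\le1+\eta^{-1}\ln k\quad(k\ge1). \tag{2.8}$$

**Proof.** All $f_k$ are nonnegative. Hence (2.7) gives $Q(u_k)\ge Q^\circ+m\bar L+kg(-\gamma)$, and the first inequality follows.

Note that $0<\eta<1$. For $k\ge1$ let $k'=\lfloor(1-\eta)k\rfloor$. One step increases a depth by at most $\bar L$, and $k-k'<1+\eta k$. Therefore $y^{i_k}(u_{k'})>0$. Both $i_k$ and $i_{k'}$ belong to $T(u_{k'})$, so their distance is at most one. Since $k'\le k\exp(-\eta)$, repeating the map $k\mapsto k'$ at most $1+\eta^{-1}\ln k$ times leads to zero. $\Box$

## 3 MOTION ALONG THE BOUNDARY OF A REGULAR POLYGON

From now on $m=2$ and

$$a_i=(\cos\omega_i,\ \sin\omega_i)^\top,\qquad \omega_i=\frac{(2i-1)\pi}{n},\qquad c=\beta,\qquad b=(1,0)^\top. \tag{3.1}$$

The $n$ integer indices are chosen so that $-\pi<\omega_i\le\pi$. The set $U$ is a regular $n$-gon circumscribed about the unit circle. Condition (2.6) holds, $AA^\top=(n/2)I_2$, and all slacks are at most 3.

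Constraints $j$ and $j+1$ meet at the vertex $p_j$, which has polar angle $2\pi j/n$ and norm $\sec(\pi/n)$. The unique solution is $p_0$. Reflection in the axis of $b$ exchanges constraints $i$ and $1-i$ and commutes with the methods.

For $\psi\ge0$ let

$$N(\psi)=\min\{k:\ f(u_k)\ge\cos\psi\},$$

with $N(\psi)=\infty$ if there is no such $k$. A fixed $\psi>0$ corresponds to a fixed accuracy. The value $\psi=0$ corresponds to an accuracy of order $n^{-2}$, at which all non-optimal vertices have been passed.

Throughout, $n$ is sufficiently large. The letter $C$ denotes positive constants, which may change from line to line.

We need two geometric facts. Given $u\in U$, order the constraints by the angles $\chi_1\le\chi_2\le\dots\le\chi_n$ between their normals and $u$. Then $(l-1)\pi/n\le\chi_l\le l\pi/n$. The corresponding slacks satisfy

$$v^{(l)}\ge\frac{l^2}{3n^2},\qquad l\ge3. \tag{3.2}$$

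This is clear if $\cos\chi_l\le0$ or $u=0$. Otherwise

$$v^{(l)}\ge\cos\frac\pi n-\cos\frac{(l-1)\pi}n=2\sin\frac{l\pi}{2n}\,\sin\frac{(l-2)\pi}{2n}\ge\frac{2l(l-2)}{n^2}.$$

Thus $\delta=n^{-9}$ has the separation property, and we fix this value.

Next, if $v^i(u)\le n^{-2}$, then $\|u\|=1+O(n^{-2})$ and $\|u-a_i\|^2=\|u\|^2-1+2v^i=O(n^{-2})$. Extend $\arccos$ by constants outside $[-1,1]$. It is Hölder continuous with exponent $1/2$, so

$$v^i(u)\le n^{-2}\quad\Longrightarrow\quad\|u-a_i\|=O(1/n),\qquad|\omega_i|=\arccos f(u)+O(1/n). \tag{3.3}$$

In the rest of this section we fix $\bar\gamma<1$, $\bar\phi<\pi$ and a function $\theta$ satisfying $\mathbf C$. The constants depend only on these. We consider (2.2), (2.4) with either value of $\varepsilon$, and assume that

$$1/n\le\gamma\le\bar\gamma,\qquad f(u_0)\ge\cos\bar\phi. \tag{3.4}$$

By (3.3), every $i\in T(u_k)$ satisfies $|\omega_i|\le\bar\phi+O(1/n)$. It is therefore enough to follow the depths of the constraints with $|\omega_i|\le(\pi+\bar\phi)/2$.

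Step $k$ is called a *corner step at $p_j$* if $T(u_k)=\{j,j+1\}$, and an *ordinary step* if $T(u_k)$ has at most one element. Put

$$L=-\ln(1-\gamma),\qquad\rho=\frac{-\ln(1-\gamma)}{\ln(1+\gamma)},\qquad\kappa_j=\frac{\sin\omega_j}{\sin\omega_{j+1}}.$$

We have $\rho>1$ and $\rho=1+\gamma+O(\gamma^2)$, so $\gamma/C\le\ln\rho\le C\gamma$.

**Lemma 1.** *In a corner step at $p_j$ with $j\ge1$,*

$$s^j=\gamma,\qquad s^{j+1}=-\gamma\kappa_j\big(1+O(n^{-3})\big),$$

*and the depths of all other constraints remain zero. There are at most $Cn^{22}$ ordinary steps, and each of them changes every depth by at most $C\ln n$.*

**Proof.** By $\mathbf C$, the ratio $\theta(t)/t$ lies between two positive constants on $(0,3]$.

In a corner step let $M=\max\{|x^j|,|x^{j+1}|\}$. The equations $a_i^\top d=\theta(v^i)x^i$ for $i=j,j+1$ give $\|d\|\le Cn\delta M$. By (3.2), all other multipliers satisfy $|x^i|\le Cn^3\delta M$. The equation $Ax=b-\varepsilon d$ now reads

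$$x^ja_j+x^{j+1}a_{j+1}=b+O(n^4\delta M).$$

Solving it, we find

$$x^j=\frac{\sin\omega_{j+1}}{\sin(2\pi/n)}+O(n^{-4}M),\qquad x^{j+1}=-\frac{\sin\omega_j}{\sin(2\pi/n)}+O(n^{-4}M).$$

Hence $M=O(n)$, both errors are $O(n^{-3})$, and the other multipliers are $O(n^{-5})$. Both main terms have modulus at least $1/2$. Also $\theta(v^i)/v^i=\dot\theta(0)+O(\delta)$ for $i=j,j+1$. So the maximum in (2.4) is attained at $i=j$, and the formula for $s^{j+1}$ follows. The other $s^i$ are $O(n^{-5})$, and by (3.2) their slacks stay above $\delta$.

Now consider an ordinary step. The eigenvalues of $H$ are at least $n/C$, so $\|d\|\le C/n$ and $|x^l|\le C/(n\delta)$ for $l\notin T(u_k)$. If $T(u_k)=\{i\}$, then $Ax=b-\varepsilon d$ gives $|x^i|\le C/\delta$. Consequently

$$\gamma\le\|s\|_\infty\le C\alpha/\delta.$$

Let $t$ be a unit vector orthogonal to $a_i$, or let $t=b$ if $T(u_k)$ is empty. Then $|b^\top t|\ge\sin(\pi/n)$ and $t^\top Ht\le Cn/\delta$. The Cauchy–Schwarz inequality gives

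$$b^\top H^{-1}b\ge\frac{(b^\top t)^2}{t^\top Ht}\ge\frac{\delta}{Cn^3}.$$

By (2.3), the step increases $f$ by at least $\gamma\delta^2/(Cn^3)\ge n^{-22}/C$. This bounds the number of ordinary steps.

The increase of $f$ is also at most 4. Hence $\alpha\le Cn^{12}$ and $\|s\|_\infty\le Cn^{21}$. A depth therefore grows by at most $L$ and falls by at most $\ln(1+Cn^{21})$. $\Box$

We now balance the depth gained by each constraint against the depth it loses. Fix a finite $K\le N(\psi)$, and let $K_j$ be the number of corner steps at $p_j$ among the first $K$ steps. We have $K_0=0$, because $T(u)=\{0,1\}$ implies $f(u)\ge(1-\delta)\sec(\pi/n)>1$.

Let $j\ge1$. By Lemma 1, the depth $y^{j+1}$ grows by $L$ in each corner step at $p_{j+1}$. In each corner step at $p_j$ it falls by $(1+O(n^{-3}))\ln(1+\gamma\kappa_j)$, unless it is cut off at zero. A cut-off changes the decrement by $O(1)$ and is followed by an ordinary step, so there are at most $Cn^{22}$ cut-offs. Other corner steps leave $y^{j+1}$ equal to zero. Thus

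$$y^{j+1}(u_K)-y^{j+1}(u_0)=LK_{j+1}-\ell_jK_j+r_j,\qquad|r_j|\le n^{23},$$

where $\ell_j=(1+O(n^{-3}))\ln(1+\gamma\kappa_j)$.

Put $\rho_j=L/\ell_j$ and $E_{j+1}=y^{j+1}(u_0)-y^{j+1}(u_K)+r_j$. Then $K_j=\rho_j(K_{j+1}+E_{j+1}/L)$. For $1\le j<J$ this yields

$$K_j=\rho_j\cdots\rho_{J-1}K_J+\frac1L\sum_{i=j+1}^J\rho_j\cdots\rho_{i-1}E_i. \tag{3.5}$$

By concavity, $\ln(1+\gamma\kappa)/\ln(1+\gamma)$ lies between $1$ and $\kappa$. The sequence $\sin\omega_j$ is unimodal with values in $[2/n,1]$. So the product of all $\kappa_j<1$ is at least $2/n$, and the product of all $\kappa_j>1$ is at most $n/2$. It follows that

$$n^{-1}\rho^{\,i-j}\le\rho_j\cdots\rho_{i-1}\le n\rho^{\,i-j},\qquad j\le i. \tag{3.6}$$

**Theorem 2.** *Apply method (2.2), (2.4) to problem (3.1), with $\varepsilon\in\{0,1\}$, with $\theta$ satisfying $\mathbf C$ and with $1/n\le\gamma\le\bar\gamma<1$. Let $f(u_0)=\cos\phi$, where $0\le\psi<\phi\le\bar\phi<\pi$, and let $Y=\max_iy^i(u_0)$. Then, for large $n$,*

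$$N(\psi)\le n^{C}(1+Y)\,\rho^{\,n(\phi-\psi)/(2\pi)}.$$

*If in addition $Y\ge n^{26}$, then*

$$N(\psi)\ge n^{-C}\rho^{\,n(\phi-\psi)/(2\pi)}.$$

**Proof.** The objective increases. By (3.3) there is therefore a $J=n\phi/(2\pi)+O(1)$ such that $K_j=0$ for $j\ge J$. Since $f_k<\cos\psi$ for $k<K$, a positive index $j$ with $K_j\ne0$ satisfies $j\ge n\psi/(2\pi)-C$. We have $E_i\le Y+n^{23}$ and $L\ge1/n$, so (3.5) and (3.6) give

$$K_j\le n^3(Y+n^{23})\rho^{J-j}.$$

The vertices below the axis are treated by reflection. Adding all corner steps and ordinary steps, we obtain the upper bound for every finite $K\le N(\psi)$. Hence it holds for $N(\psi)$.

For the lower bound take $K=N(\psi)$. After a reflection we may assume that $Y=y^J(u_0)$ for some $J\ge1$. By (3.3), $J=n\phi/(2\pi)+O(1)$. Also by (3.3), there is a positive $j=n\psi/(2\pi)+O(1)$ such that $y^i(u_K)=0$ for all $i>j$.

If $j\ge J$, then $\phi-\psi=O(1/n)$, and the bound follows from $N(\psi)\ge1$. Otherwise $E_J\ge Y-n^{23}$, and $E_i\ge-n^{23}$ for $j<i<J$. From (3.5), (3.6) and $K_J\ge0$ we get

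$$N(\psi)\ge K_j\ge\frac{\rho_j\cdots\rho_{J-1}}{L}\Big(Y-\sum_{i=j+1}^J\frac{n^{23}}{\rho_i\cdots\rho_{J-1}}\Big)\ge\frac{\rho^{J-j}}{nL}\,(Y-n^{25}).\qquad\Box$$

For example, $\rho\approx1.71$ when $\gamma=1/2$ and $\rho\approx3.59$ when $\gamma=0.9$. The factor does not depend on $\theta$. The property $\dot\theta(0)>0$ which produces it is the same property that gives local linear convergence in [7].

## 4 NON-LOCAL ANALYSIS FOR FIXED STARTING POINTS

The lower bound of Theorem 2 assumes a very deep starting point. We now show that the basic method reaches such a point by itself, while it is still far from the solution.

Let $\hat b=(0,1)^\top$. For $\|u\|<1$ put

$$\lambda(u)=\sqrt{1-\|u\|^2},\qquad z(u)=\frac{u}{1+\lambda(u)},\qquad\sigma(u)=|\hat b^\top z(u)|.$$

The map $z$ is the classical passage from the Klein model to the Poincaré model of the hyperbolic plane. Define

$$\phi_-(u)=\arcsin\sigma(u),\qquad\phi_+(u)=\arccos f(u).$$

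Off the axis of $b$ we have $0<\phi_-\le\phi_+<\pi$.

Fix $\bar\gamma<1$ and a compact set $\Omega\subset\{u:\|u\|<1,\ \hat b^\top u\ne0\}$. In this section the constants depend only on $\bar\gamma$ and $\Omega$. A point of $U_0$ is called *inner* if $\|u\|^2\le1-1/n$, and *outer* otherwise.

**Lemma 2.** *For the basic method on problem (3.1) the following statements are true:*

1. *$Q\le n\ln2+1$ at inner points, and $Q\ge n\ln2-\sqrt n-2$ at outer points.*

2. *$Q^\circ\le n\ln2+C\sqrt n$.*

3. *At inner points the Jacobian matrix $z_u$ satisfies $\|H/n-z_u\|\le\exp(-\sqrt n/2)$.*

**Proof.** Regard $z$ as a complex number. We have $u=2z/(1+|z|^2)$, $1+|z|^2=2/(1+\lambda)$ and $|z|\le\exp(-\lambda)$. For $a=(\cos\omega,\sin\omega)^\top$,

$$1-a^\top u=\frac{|1-z\exp(-\mathrm i\omega)|^2}{1+|z|^2}. \tag{4.1}$$

The numbers $\exp(\mathrm i\omega_i)$ are the $n$th roots of $-1$. Multiplying (4.1) over them, we obtain

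$$Q(u)=n\ln\frac2{1+\lambda}-2\ln|1+z^n|.$$

This gives the upper bound at inner points, and the lower bound on the circle $\lambda=n^{-1/2}$. The convex function $Q$ has its minimum at the origin, so it increases along rays. This proves statement 1.

For $u\in U$ the point $u'=(1-1/n)u$ is inner, and $v^i(u')\le v^i(u)+1/n$. By (3.2),

$$-\sum_i\ln\max\{v^i(u),\delta\}\le Q(u')+2\ln(1+n^8)+\sum_{l\ge3}\ln\Big(1+\frac{3n}{l^2}\Big).$$

The last sum is at most $\int_0^\infty\ln(1+3n/l^2)\,dl=\pi\sqrt{3n}$. This proves statement 2.

By (4.1), the reciprocal slack is a multiple of the Poisson kernel:

$$\frac1{1-a^\top u}=\frac1\lambda\sum_{l=-\infty}^{\infty}|z|^{|l|}\exp\big(\mathrm il(\omega-\arg z)\big).$$

Hence the mean of $aa^\top/(1-a^\top u)$ over $\omega\in[0,2\pi]$ has eigenvalue $1/(\lambda(1+\lambda))$ in the direction of $u$ and eigenvalue $1/(1+\lambda)$ in the orthogonal direction. Differentiating $z(u)$ shows that this mean equals $z_u$.

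The matrix $H/n$ is the mean of the same function over the $n$ points $\omega_i$. The two means differ only through the Fourier coefficients of orders $\pm n,\pm2n,\dots$. The coefficient of order $l$ is $O(\lambda^{-1}|z|^{|l|-2})$. Since $\lambda\ge n^{-1/2}$, statement 3 follows. $\Box$

By statement 3, an inner step almost follows the hyperbolic geodesic which leaves $z$ parallel to $b$. Such a geodesic bends away from the axis. The next lemma makes this precise.

**Lemma 3.** *Let $u_0\in\Omega$, let the steps of the basic method satisfy (2.5), and suppose that $f_k\ge0$ for some $k$. Then there is an index $k_1$ such that*

$$Q(u_{k_1})\ge Q^\circ+\sqrt n,\qquad0\le f(u_{k_1})\le\cos\phi_-(u_0)+Cn^{-1/2}. \tag{4.2}$$

**Proof.** Write $\sigma_k=\sigma(u_k)$, $\Delta u=u_{k+1}-u_k$ and $\Delta f=f_{k+1}-f_k$.

*Steps from inner points.* Let $u_k$ be inner. By (2.5), $u_{k+1}=(1-\bar\gamma)u_k+\bar\gamma p$ for some $p\in U$. Since $\|u_k\|\le1-1/(2n)$ and $\|p\|\le1+O(n^{-2})$, we have $\|u_{k+1}\|<1$.

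By symmetry, assume that $\hat b^\top u_k\ge0$. The function

$$h(u)=\hat b^\top u-\sigma_k(1+\lambda(u))=(1+\lambda(u))\big(\hat b^\top z(u)-\sigma_k\big)$$

is convex on the unit disc and vanishes at $u_k$. Therefore

$$h(u_{k+1})\ge(1+\lambda(u_k))\,\hat b^\top z_u(u_k)\Delta u.$$

Since $\hat b^\top H\Delta u=\alpha_k\hat b^\top b=0$, Lemma 2 gives

$$\sigma_{k+1}\ge\sigma_k-2\exp(-\sqrt n/2)\|\Delta u\|.$$

The slacks at $u_k$ lie in $[1/(2n),3]$, so the condition number of $H$ is at most $6n$. Consequently $b^\top H^{-2}b\le6n(b^\top H^{-1}b)^2$, that is, $\|\Delta u\|\le\sqrt{6n}\,\Delta f$. The objective is bounded. It follows that any run of consecutive steps from inner points decreases $\sigma$ by at most $1/n$ in total.

*Steps from outer points.* Let $u_k$ be outer and $|\hat b^\top u_k|\ge1/C$. We show that $\|\Delta u\|=O(n^{-1/4})$. Let $\nu=u_k/\|u_k\|$ and let $t$ be a unit vector orthogonal to $\nu$. In the notation of (3.2), $v^{(l)}\le C/n$ for $l\le\sqrt n$. Hence

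$$W=\nu^\top H\nu=\sum_l\frac{\cos^2\chi_l}{v^{(l)}}\ge\frac{n^{3/2}}C.$$

Using (3.2) for $l\ge3$ and $\tan^2\chi_l=O(n^{-2})$ for $l=1,2$, we also get

$$t^\top Ht=\sum_l\frac{\sin^2\chi_l}{v^{(l)}}\le Cn+Cn^{-2}W\le Cn^{-1/2}W.$$

By positive definiteness, $|t^\top H\nu|\le Cn^{-1/4}W$. So the adjugate of $H$ equals $W(tt^\top+O(n^{-1/4}))$. Since $|t^\top b|=|\hat b^\top\nu|\ge1/C$, we obtain $|u_k^\top\Delta u|\le Cn^{-1/4}\|\Delta u\|$. Thus

$$\|\Delta u\|^2=\|u_{k+1}\|^2-\|u_k\|^2-2u_k^\top\Delta u\le C/n+Cn^{-1/4}\|\Delta u\|,$$

which proves the assertion.

*Arrival near the boundary.* Once $f_k\ge0$, identity (2.7) shows that $Q(u_k)\to\infty$. By Lemma 2 there is a first index $k_0$ such that $u_{k_0}$ is outer and $f_{k_0}\ge0$. We claim that

$$|\hat b^\top u_{k_0}|\ge\sigma_0-1/n. \tag{4.3}$$

If all earlier iterates are inner, this follows from the first part of the proof, because $|\hat b^\top u|\ge\sigma(u)$.

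Otherwise let $u_k$ be the last outer iterate before $u_{k_0}$. Then $f_0\le f_k<0$. As $u_0$ is inner and $u_k$ is outer,

$$|\hat b^\top u_k|\ge|\hat b^\top u_0|=(1+\lambda(u_0))\sigma_0\ge\sigma_0+1/C.$$

By the second part of the proof, $u_{k+1}=u_k+O(n^{-1/4})$. If $k+1=k_0$, this proves (4.3). If not, then $u_{k+1}$ is inner with $\lambda(u_{k+1})=o(1)$, so $\sigma_{k+1}\ge\sigma_0$. The first part, applied from $u_{k+1}$, again gives (4.3).

From (4.3) and $\|u_{k_0}\|\le\sec(\pi/n)$ we get

$$(f_{k_0})^2\le\cos^2\phi_-(u_0)+C/n. \tag{4.4}$$

*Growth of the depth.* All slacks are at most 3. Hence the eigenvalues of $H$ are at least $n/6$, and $\alpha_k\ge n\Delta f/6$. Taylor's formula for the logarithm gives $g(s^i_k)\ge(v^i_{k+1}-v^i_k)^2/18$, so $\sum_ig(s^i_k)\ge n\|\Delta u\|^2/36$. For $k\ge k_0$, identity (2.7) now yields

$$Q(u_{k+1})-Q(u_k)\ge\frac n{36}\big((f_{k+1})^2-(f_k)^2\big). \tag{4.5}$$

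Let $k_1$ be the first $k\ge k_0$ with $Q(u_k)\ge Q^\circ+\sqrt n$. If $k_1=k_0$, then (4.2) follows from (4.4). Otherwise Lemma 2 gives $Q(u_{k_1-1})-Q(u_{k_0})\le C\sqrt n$. By (4.4) and (4.5),

$$f_{k_1-1}\le\cos\phi_-(u_0)+Cn^{-1/2}.$$

Finally, some slack is below $\delta$ at $u_{k_1}$. The same slack is below $\delta/(1-\bar\gamma)\le n^{-2}$ at $u_{k_1-1}$. By (3.3), the two points are $O(1/n)$ apart, and (4.2) follows. $\Box$

**Theorem 3.** *Apply the basic method to problem (3.1) from a point $u_0\in\Omega$. Write $\phi_\pm=\phi_\pm(u_0)$ and let $0\le\psi<\phi_-$. For large $n$ the following statements are true:*

1. *For any steps satisfying (2.5), with $\eta$ as in Theorem 1,*

$$\ln N(\psi)\ge\eta\Big(\frac{\phi_--\psi}{2\pi}\,n-C\sqrt n\Big).$$

2. *For the rule (2.4) with $1/n\le\gamma\le\bar\gamma$,*

$$\frac{\phi_--\psi}{2\pi}\,n\ln\rho-C\big(\gamma\sqrt n+\ln n\big)\ \le\ \ln N(\psi)\ \le\ \frac{\phi_+-\psi}{2\pi}\,n\ln\rho+C\ln n.$$

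**Proof.** The upper bound is Theorem 2 with $Y=0$. For the lower bounds we may assume that $N(\psi)$ is finite. Then Lemma 3 applies, since $\cos\psi>0$. Note also that $N(\psi)\ge1$.

Apply Theorem 1 with starting point $u_{k_1}$. The normals of neighboring constraints differ by the angle $2\pi/n$. So (2.8), (3.3) and (4.2) give

$$\arccos f(u_{k_1+k})\ge\phi_--Cn^{-1/2}-\frac{2\pi\ln k}{\eta n},\qquad k\ge1. \tag{4.6}$$

For $k=N(\psi)$ the left-hand side is at most $\psi$. This proves statement 1.

Under (2.4) we may use Theorem 1 with $\gamma$ in place of $\bar\gamma$. Then (4.6) holds with $\eta=g(-\gamma)/(2L)\ge\gamma/C$. Let $k_2=k_1+n^{29}$. By (2.8), the largest depth at $u_{k_2}$ is at least $n^{29}\gamma^2/8\ge n^{26}$. By (4.6), the angle $\phi=\arccos f(u_{k_2})\le\pi/2$ satisfies

$$\phi\ge\phi_--Cn^{-1/2}-\frac{C\ln n}{\gamma n}.$$

We claim that

$$\ln N(\psi)\ge\frac{\phi-\psi}{2\pi}\,n\ln\rho-C\ln n.$$

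This is trivial if $\phi\le\psi$. If $\phi>\psi$, it is Theorem 2 with starting point $u_{k_2}$. Since $\ln\rho\le C\gamma$, the last two inequalities give the lower bound in statement 2. $\Box$

The bounds $\gamma/C\le\ln\rho\le C\gamma$ give the threshold at once.

**Corollary 1.** *Fix a point $u_0$ of the open unit disc off the axis of $b$, and fix $0\le\psi<\phi_-(u_0)$. Use the basic method with (2.4) and $\gamma=\gamma_n\in[1/n,\bar\gamma]$. Then $N(\psi)$ is bounded by a polynomial in $n$ if and only if $\gamma_n=O(n^{-1}\ln n)$. For constant $\gamma$ we have $N(\psi)=\exp(\Theta(n))$.*

For constant $\gamma$ the gap between $\phi_-$ and $\phi_+$ can be closed when $f(u_0)\ge0$. Define an iteration in the unit disc which does not depend on $n$. Put $\bar u_0=u_0$, and obtain $\bar u_{k+1}$ from $\bar u_k$ by covering the fraction $\gamma$ of the distance to the unit circle in the direction

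$$z_u^{-1}b=(1+\lambda(\bar u_k))\,b-f(\bar u_k)\,\bar u_k.$$

The values $f(\bar u_k)$ increase, so the limit $\phi_\infty=\lim_k\arccos f(\bar u_k)$ exists.

**Corollary 2.** *Fix $\gamma\in(0,1)$ and a point $u_0$ of the open unit disc off the axis of $b$, with $f(u_0)\ge0$. Then $\phi_-(u_0)\le\phi_\infty\le\phi_+(u_0)$. For the basic method with (2.4) and every $0\le\psi<\phi_\infty$,*

$$\lim_{n\to\infty}\frac{\ln N(\psi)}n=\frac{\phi_\infty-\psi}{2\pi}\,\ln\frac{-\ln(1-\gamma)}{\ln(1+\gamma)}.$$

**Proof.** The polygon lies between the discs of radii $1$ and $\sec(\pi/n)$. Together with Lemma 2, this shows by induction that $u_k\to\bar u_k$ as $n\to\infty$, for each fixed $k$. Passing to the limit in the first part of the proof of Lemma 3, we get $\sigma(\bar u_k)\ge\sigma(u_0)$.

The gain in $f$ in one step of the disc iteration is a continuous positive function on the open disc. These gains tend to zero, so $\|\bar u_k\|\to1$. Since $f(\bar u_k)\ge0$, both $\phi_-(\bar u_k)$ and $\phi_+(\bar u_k)$ tend to $\phi_\infty$. This gives the bounds on $\phi_\infty$.

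Fix $k$ so large that $\psi<\phi_-(\bar u_k)$. Apply Theorem 3 with starting point $u_k$, taking for $\Omega$ a small closed ball around $\bar u_k$. Let first $n\to\infty$ and then $k\to\infty$. $\Box$

It remains to compare these counts with the estimates of [7, Section 4]. Let $v_*=v(p_0)$ and

$$F(u)=\sum_{v^i_*>0}v^i_*\ln\frac{v^i_*}{v^i(u)}.$$

Then $F\ge0$ and $F(u_0)=O(n)$ for $u_0\in\Omega$. Along the continuous basic method $du/dt=d(u)$, the objective increases and $dF/dt=f(u)-f(p_0)$. Since $f(p_0)-1\ge n^{-2}$, the trajectory reaches the level $f=1$ in time $O(n^3)$. The multipliers are moderate as well. The vector $x(u)$ is a convex combination of the basic solutions of $Ax=b$ (see [4]), so $\|x(u)\|_\infty\le1/\sin(\pi/n)\le n$.

For $\gamma\le\gamma(u_0)$, the final estimate of [7] guarantees $F\le\epsilon$ after $2S\ln(F(u_0)/\epsilon)/(\gamma\bar K)$ iterations. Here $S\le n$ bounds the multipliers, and the constant of [7, Lemma 3] satisfies $\bar K\ge n^{-3}/C$. Since $F(u)\ge n\|u-p_0\|^2/12$, the choice $\epsilon=n^{-4}$ gives

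$$N(0)=O(\gamma^{-1}n^4\ln n).$$

By Corollary 1, this estimate cannot be extended to any constant step fraction, and on the regular $n$-gon necessarily $\gamma(u_0)=O(n^{-1}\ln n)$ for $u_0\in\Omega$.
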